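# A Short Convergence Proof for Batch and Online Exponentiated Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Log-linear and max-margin models can be trained by applying exponentiated gradient (EG) updates to their duals. Collins, Globerson, Koo, Carreras and Bartlett (2008) proved that batch and randomized online EG reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps, and in $O(\log(1/\varepsilon))$ steps for log-linear models. We give one short proof of all of these bounds, with the same constants and the same learning rates. The update rule makes the old iterate a stationary point of two explicit functions, one convex along the step and the other concave. The bounds follow because that point is a minimum of the first and a maximum of the second. The proof needs only one-variable calculus and the Cauchy–Schwarz inequality.

**Keywords:** exponentiated gradient, convergence rates, randomized coordinate descent, log-linear models, maximum-margin models

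## 1. Introduction

Training a conditional random field or a max-margin Markov network is equivalent, by duality, to minimizing a convex function $Q$ of $n$ probability distributions, one for each training example. EG updates (Kivinen and Warmuth, 1997) suit this problem because they map distributions to distributions. A *batch* step updates all $n$ distributions, and an *online* step updates one of them, chosen at random.

Collins et al. (2008) established rates of convergence for both algorithms, using nine lemmas and five appendices. The shortest later route that we know uses the theory of relatively smooth optimization (Lu et al., 2018; Hanzely and Richtárik, 2018; Gao et al., 2020). That route characterizes the *new* iterate $\mathbf u'$ as the solution of a proximal subproblem. It then applies a three-point inequality to the subproblem, and compares the random step with an auxiliary full step.

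We work instead at the *old* iterate $\mathbf u$. At that point, the KL divergence to $\mathbf u'$ has the same slope as $\eta Q$ in the updated coordinates, where $\eta$ is the learning rate. This has two consequences:

- Along the step, the divergence minus $\eta Q$ is convex and has slope zero at $\mathbf u$. This bounds the improvement in the objective.
- Slopes can be averaged. Over all the coordinates, the *expected* divergence to $\mathbf u'$ therefore has the same slope as a multiple of $Q$. This bounds the progress towards the optimum.

One argument thus covers both algorithms and both objectives. It uses no subproblem, no three-point lemma and no auxiliary iterate, and it does not quote Pinsker's inequality.

Sections 2 and 3 define the objectives and the algorithms. Section 4 states the theorems and proves them in full. Section 5 compares the proof with earlier ones, and Section 6 concludes. Appendix A treats general objectives.

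The theorems are due to Collins et al. (2008), and the inequalities in our two lemmas also occur in their analysis. Reading a deterministic gradient step as a stationarity condition at the old iterate is the approach of Léger and Aubin-Frankowski (2023). Our contribution is to average that condition over the choice of example, which gives the shorter joint proof below.

## 2. The Log-Linear and Max-Margin Duals

Let $\mathcal Y$ be a finite label set and let $\Delta$ be the set of distributions on $\mathcal Y$. A point $\mathbf u\in\Delta^n$ has blocks $\mathbf u_1,\dots,\mathbf u_n$ and entries $u_{i,y}$. It is *interior* if all of its entries are positive. With $0\log 0=0$, define

$$H(\mathbf u)=\sum_{i,y}u_{i,y}\log u_{i,y},\qquad Q(\mathbf u)=\mu H(\mathbf u)-\mathbf b^\top\mathbf u+\tfrac12\,\mathbf u^\top A\mathbf u. \tag{1}$$

The log-linear dual $Q_{\rm LL}$ has $\mu=1$ and $\mathbf b=0$. The max-margin dual $Q_{\rm MM}$ has $\mu=0$, and $\mathbf b$ is the vector of label errors. In both cases $A$ is a Gram matrix of feature differences divided by the regularization constant, so it is symmetric and positive semidefinite.

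We write $|A|_\infty$ for the largest absolute value of an entry of $A$. We write $\mathbf u^*$ for any minimizer of $Q$ on $\Delta^n$; it need not be interior.

For $\mathbf v\in\Delta^n$ and interior $\mathbf u$, the KL divergence is

$$D[\mathbf v\|\mathbf u]=H(\mathbf v)-\sum_{i,y}v_{i,y}\log u_{i,y}\;\ge\;0 .$$

As a function of $\mathbf v$, it is $H$ plus a linear function.

## 3. The Batch and Online Algorithms

Let $\mathbf u$ be interior and put $\nabla_{i,y}=\partial Q(\mathbf u)/\partial u_{i,y}$. The EG step on a set $S\subseteq\{1,\dots,n\}$ produces the interior point $\mathbf u'$ given by

$$u'_{i,y}=\frac{u_{i,y}\,e^{-\eta\nabla_{i,y}}}{Z_i}\quad(i\in S),\qquad \mathbf u'_i=\mathbf u_i\quad(i\notin S), \tag{2}$$

where $Z_i$ normalizes block $i$.

Both algorithms start at an interior point $\mathbf u^1$. They obtain $\mathbf u^{t+1}$ from $\mathbf u^t$ by a step on a uniformly random set $S$ of size $m$, drawn independently at each iteration:

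- **Batch:** $m=n$.
- **Online:** $m=1$.

Each example lies in $S$ with probability $p=m/n$.

## 4. Convergence Results

Section 4.1 states the results. The three subsections that follow contain the whole proof.

### 4.1 The Main Theorems

Let $Q$ be $Q_{\rm LL}$ (so $\mu=1$) or $Q_{\rm MM}$ (so $\mu=0$), and let $T\ge1$ and $\eta>0$. The following are Theorems 1 and 2 of Collins et al. (2008).

**Theorem 1** *If $\eta(\mu+n|A|_\infty)\le1$, the batch algorithm satisfies*

$$0\le Q(\mathbf u^{T+1})-Q(\mathbf u^*)\le\frac{1}{\eta T}\,D[\mathbf u^*\|\mathbf u^1].$$

*For $Q_{\rm LL}$ it also satisfies*

$$Q(\mathbf u^{T+1})-Q(\mathbf u^*)\le\frac{e^{-\eta T}}{\eta}\,D[\mathbf u^*\|\mathbf u^1].$$

**Theorem 2** *If $\eta(\mu+|A|_\infty)\le1$, the online algorithm satisfies*

$$0\le \mathbf E\,Q(\mathbf u^{T+1})-Q(\mathbf u^*)\le\frac nT\left[\frac1\eta D[\mathbf u^*\|\mathbf u^1]+Q(\mathbf u^1)-Q(\mathbf u^*)\right].$$

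*For $Q_{\rm LL}$ it also satisfies*

$$\mathbf E\,Q(\mathbf u^{T+1})-Q(\mathbf u^*)\le e^{-\eta T/n}\left[\frac1\eta D[\mathbf u^*\|\mathbf u^1]+Q(\mathbf u^1)-Q(\mathbf u^*)\right].$$

The lower bounds hold by the definition of $\mathbf u^*$. In both theorems the hypothesis reads

$$\eta\,(\mu+m|A|_\infty)\le1, \tag{3}$$

and we assume this for the rest of the section. Put $\rho=1-p\eta\mu$. Since $0\le\eta\mu\le1$, we have $0\le1-p\le\rho\le1$.

### 4.2 The Slope at the Old Iterate

Consider one step from $\mathbf u$ to $\mathbf u'$. Let $\mathbf d=\mathbf z-\mathbf u$ for any $\mathbf z\in\Delta^n$. By Eq. 2,

$$\frac{\mathrm d}{\mathrm ds}D[\mathbf u+s\mathbf d\,\|\,\mathbf u']\Big|_{s=0}
=\sum_{i,y}d_{i,y}\Big(1+\log\frac{u_{i,y}}{u'_{i,y}}\Big)
=\eta\sum_{i\in S}\sum_y d_{i,y}\nabla_{i,y}. \tag{4}$$

The terms $1$ and $\log Z_i$ drop out because each block of $\mathbf d$ sums to zero.

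### 4.3 A Minimum and a Maximum

The first lemma shows, in particular, that no step increases $Q$.

**Lemma 1** *For every set $S$ of size $m$,*

$$D[\mathbf u\|\mathbf u']\le\eta\,\big(Q(\mathbf u)-Q(\mathbf u')\big).$$

**Proof:** Consider

$$F(\mathbf v)=D[\mathbf v\|\mathbf u']-\eta Q(\mathbf v)$$

on the segment $\mathbf v=\mathbf u+s\mathbf d$, $0\le s\le1$, where $\mathbf d=\mathbf u'-\mathbf u$. Since $\mathbf d$ vanishes outside $S$, Eq. 4 shows that the slope of $F$ at $s=0$ is zero. Its second derivative in $s$ is

$$(1-\eta\mu)\sum\frac{d_{i,y}^2}{v_{i,y}}-\eta\,\mathbf d^\top A\mathbf d,$$

where sums run over $i\in S$ and $y\in\mathcal Y$. Because $\sum v_{i,y}=m$, the Cauchy–Schwarz inequality gives

$$\mathbf d^\top A\mathbf d\le|A|_\infty\Big(\sum|d_{i,y}|\Big)^2\le m|A|_\infty\sum\frac{d_{i,y}^2}{v_{i,y}}. \tag{5}$$

By Eq. 3, the second derivative is therefore nonnegative. Hence $F(\mathbf u)\le F(\mathbf u')=-\eta Q(\mathbf u')$, which is the claim. □

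In the second lemma $\mathbf u$ is fixed, and $\mathbf E$ is the average over the finitely many choices of $S$.

**Lemma 2** *For every $\mathbf z\in\Delta^n$,*

$$\mathbf E\Big[Q(\mathbf u')-Q(\mathbf z)+\tfrac1\eta D[\mathbf z\|\mathbf u']\Big]\le(1-p)\big(Q(\mathbf u)-Q(\mathbf z)\big)+\tfrac\rho\eta\,D[\mathbf z\|\mathbf u].$$

**Proof:** On $\Delta^n$, consider

$$G(\mathbf v)=\mathbf E\,D[\mathbf v\|\mathbf u']-p\eta\,Q(\mathbf v)-\rho\,D[\mathbf v\|\mathbf u].$$

The coefficient of $H(\mathbf v)$ in $G$ is $1-p\eta\mu-\rho=0$. So $G$ is a linear function minus $\frac{p\eta}2\mathbf v^\top A\mathbf v$, and is concave.

Now take slopes at $\mathbf u$ in the direction $\mathbf d=\mathbf z-\mathbf u$. Averaging Eq. 4 shows that the first term of $G$ has slope $p\eta\sum_{i,y}d_{i,y}\nabla_{i,y}$. The second term cancels this, and the third has slope zero. By concavity and Lemma 1,

$$G(\mathbf z)\le G(\mathbf u)=\mathbf E\,D[\mathbf u\|\mathbf u']-p\eta\,Q(\mathbf u)\le\eta(1-p)\,Q(\mathbf u)-\eta\,\mathbf E\,Q(\mathbf u').$$

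Substituting the definition of $G(\mathbf z)$, dividing by $\eta$ and rearranging gives the claim. □

### 4.4 Convergence Rates for Both Algorithms

**Proof of Theorems 1 and 2:** With expectations now taken over the whole run, define the nonnegative quantities

$$\delta_t=\mathbf E\,Q(\mathbf u^t)-Q(\mathbf u^*),\qquad \kappa_t=\tfrac1\eta\,\mathbf E\,D[\mathbf u^*\|\mathbf u^t],\qquad \Phi_t=\delta_t+\kappa_t .$$

By Lemma 1, $\delta_t$ is nonincreasing. Applying Lemma 2 with $\mathbf u=\mathbf u^t$ and $\mathbf z=\mathbf u^*$, and averaging over $\mathbf u^t$, gives

$$\Phi_{t+1}\le(1-p)\,\delta_t+\rho\,\kappa_t\le\min\{\Phi_t-p\,\delta_t,\ \rho\,\Phi_t\}. \tag{6}$$

Let $R=\kappa_1$ if $p=1$, and $R=\kappa_1+\delta_1$ otherwise. In either case Eq. 6 gives $\Phi_2\le\rho R$. Summing the first bound in the minimum over $t=2,\dots,T$ yields

$$pT\,\delta_{T+1}\le\Phi_{T+1}+p\sum_{t=2}^T\delta_t\le\Phi_2\le R .$$

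Iterating the second yields $\delta_{T+1}\le\Phi_{T+1}\le\rho^TR$. Since $0\le\rho\le e^{-p\eta\mu}$, we conclude that

$$\delta_{T+1}\le R\,\min\Big\{\frac1{pT},\ e^{-p\eta\mu T}\Big\}. \tag{7}$$

This is Theorem 1 when $p=1$, and Theorem 2 when $p=1/n$. □

The proof applies to every $m$ between $1$ and $n$, so Eq. 7 also covers mini-batches.

## 5. Related Work

Measuring the progress of EG by the divergence to a fixed comparison point goes back at least to Kivinen and Warmuth (1997). Collins et al. (2008) combine this idea with bounds on the Bregman divergence of $Q$, which they derive from Pinsker's inequality. They give a separate argument for each of the four rates. The inequality in our Lemma 1 is that of their Lemma 2 and Eq. 19, and the online case of our Lemma 2 is equivalent to their Eq. 24.

Their Bregman conditions are now called relative smoothness and relative strong convexity. Batch methods under such conditions were analyzed by Birnbaum et al. (2011), Bauschke et al. (2017) and Lu et al. (2018). Zhou et al. (2015) obtain the batch $O(1/T)$ rate by a short reduction to the proximal point theorem of Chen and Teboulle (1993).

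For randomized updates, the closest proofs are those of Hanzely and Richtárik (2018, Lemma 3.1, Theorem 3.5 and Section 4) and Gao et al. (2020, Lemma 4 and Theorem 1). Both arrive at the recursion in Eq. 6 and use the potential $\Phi_t$, and Hanzely and Richtárik allow any batch size. We claim no novelty for Section 4.4. The saving lies in reaching the recursion, as Table 1 shows.

| Task | Proof by relative smoothness | Present proof |
|---|---|---|
| Using the update rule | Identify the step as the minimizer of a penalized linear model, then prove the three-point property of such minimizers | Differentiate once (Eq. 4) |
| Using the learning rate | Bound the Bregman divergence of $Q$ by the KL divergence, then combine the bound with the three-point property | Check the sign of a second derivative (Eq. 5) |
| Using the entropy in $Q_{\rm LL}$ | Bound the Bregman divergence of $Q$ from below | The entropy cancels in $G$ |
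| Using the random choice | Introduce a full update, with one expectation identity to bring it in and another to remove it | Average Eq. 4 |

Table 1: The steps that lead from the EG update to the recursion in Eq. 6.

Léger and Aubin-Frankowski (2023, Eq. 1.8) describe deterministic gradient methods by matching the gradient of a general cost to that of the objective at the old iterate. For $m=n$, our Eq. 4 is this condition for the KL cost. Our minimum and maximum then play the roles of their $c$-concavity and cross-convexity. For the batch algorithm alone, our proof is thus an elementary instance of their viewpoint. The additional observation here is that the condition survives averaging, so the online algorithm needs no further argument. We have not seen the randomized bounds derived in this way.

Finally, the Cauchy–Schwarz step in Eq. 5 is the standard estimate for the curvature of the entropy (see Beck and Teboulle, 2003; Blondel, 2019, Appendix C.1). Integrating it gives Pinsker's inequality. We apply it directly to $F$, so that intermediate statement is not needed.

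## 6. Conclusion

The batch and online rates for both duals follow from the slope of the KL divergence at the old iterate. Each hypothesis has a visible role. The bound on the learning rate makes $F$ convex along the step, positive semidefiniteness of $A$ makes $G$ concave, and uniform sampling makes $G$ stationary. The larger learning rate allowed in the online algorithm comes from the factor $m$ in Eq. 5, which is the total probability mass in the updated blocks.

## Appendix A. Rates for General Objectives

Collins et al. (2008) also treat general convex objectives, under the Bregman conditions of their Definitions 5.1 and 5.2. Those conditions are the tangent-line forms of the convexity assumptions below, for $m=n$ and $m=1$ respectively. The same proof covers this setting, so its brevity does not depend on the special form of Eq. 1.

**Lemma 3** *Let $Q$ be continuous on $\Delta^n$ and differentiable at interior points. Let $0\le\mu\le\tau$, and let $\eta>0$ satisfy $\eta\tau\le1$. Suppose that $Q-\mu H$ is convex on $\Delta^n$, and that $\tau H-Q$ is convex on every segment along which at most $m$ blocks vary. Then Eq. 7 holds.*

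**Proof:** Eq. 4 does not depend on the form of $Q$. Up to linear terms,

$$F=(1-\eta\tau)H+\eta\,(\tau H-Q),\qquad G=-p\eta\,(Q-\mu H).$$

So $F$ is convex along the step and $G$ is concave. These were the only two facts for which Lemmas 1 and 2 used Eq. 1. Since $\eta\mu\le1$, Section 4.4 applies unchanged. □
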